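# Critical gains for the sliding mode control of the Hodgkin–Huxley model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Hodgkin–Huxley cable equation with sealed ends, driven by the relay current $-\rho\,\mathrm{sign}(v-v^*)$. We ask how large the gain $\rho$ must be for the potential $v$ to reach the target $v^*$ in finite time and remain on it. For general gating kinetics and bounded regular targets we obtain a sufficient gain independent of the initial data, with a reaching time logarithmic in the initial error. For the classical parameters, and every such target with values between 40 and 115 mV above rest, we find the exact threshold on every fibre. It is the asymptotic amplitude of the voltage clamp current: all solutions slide above it, and none below it. For the resting potential on sufficiently short fibres, the gain 100 works for every potassium conductance up to the classical one, and the gain 70 does not. The previously known sufficient gain grows with the initial error and exceeds 13800 for these parameters.

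MSC2020 Subject classification: 35K57, 35Q92, 93B12, 93B52, 93D40

## 1 Introduction

The Hodgkin–Huxley (HH) equations [12] describe how sodium and potassium channels produce the action potential of the squid axon. They are the pattern for the conductance-based models of electrophysiology. Their solvability was studied in [10], [14], and invariant regions were found in [7]. Since the model can fire repetitively, it is natural to look for a bounded current that forces the potential to follow a prescribed profile.

In $Q=(0,\infty)\times(0,L)$ the model reads
$$Cv_t=\delta v_{xx}-I(v,w)+I_C,\qquad \partial_t w_j=\alpha_j(v)(1-w_j)-\beta_j(v)w_j, \tag{1.1}$$
with $v_x=0$ at both ends. Here $v$ is the potential in mV above rest, $w=(n,m,h)$ collects the gating variables, $I_C$ is the applied current in $\mu\mathrm A/\mathrm{cm}^2$, and $C,\delta,L>0$ are arbitrary. The ionic current is
$$I(v,w)=g_Kn^4(v+12)+120\,m^3h\,(v-115)+0.3\,(v-10.613), \tag{1.2}$$
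and the classical potassium conductance is $g_K=36$. With $\phi(y)=y/(1-e^{-y})$, the rates are
$$\begin{aligned}
\alpha_n&=0.1\,\phi\big(\tfrac{v-10}{10}\big), & \alpha_m&=\phi\big(\tfrac{v-25}{10}\big), & \alpha_h&=0.07e^{-v/20},\\
\beta_n&=0.125e^{-v/80}, & \beta_m&=4e^{-v/18}, & \beta_h&=(1+e^{3-v/10})^{-1}.
\end{aligned} \tag{1.3}$$

Cavaterra, Enăchescu and Marinoschi [6] proposed the feedback $I_C\in-\rho\,\mathrm{sign}(v-v^*)$, where $\mathrm{sign}\,0=[-1,1]$. Write $I=f_1(w)v-f_2(w)$, let $f_{iM}$ bound $|f_i|$, and put $r=\|v_0-v^*(0)\|_\infty$ and
$$A=\|v^*_t\|_\infty+\delta\|v^*_{xx}\|_\infty+f_{1M}\|v^*\|_\infty+f_{2M}+f_{1M}\,r. \tag{1.4}$$
Their main result [6, Theorem 3.1], proved for $C=1$, gives well-posedness on $(0,T)$ and shows that $v=v^*$ from the time $r/(\rho-A)$ on, provided $\rho>A+r/T$. They remark that $A$ is not sharp. Indeed, $A$ is unbounded as a function of the initial datum, and $A>13800$ for (1.2), whereas their simulations use $\rho=20$ and $\rho=50$.

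Sliding modes for other parabolic systems and abstract evolution equations are treated in [3], [11], [13], again by sufficient conditions. For the space-clamped HH model, Burghi, Schoukens and Sepulchre [5] proved contraction under a large linear feedback. We know of no earlier determination of a critical relay gain for (1.1).

Let $\rho_*$ be the asymptotic amplitude of the current that holds the membrane exactly at $v^*$. No solution can slide if $\rho<\rho_*$. We prove the following results.

1. For general kinetics, every solution slides as soon as $\rho$ exceeds an explicit number $\rho^\sharp\le A-f_{1M}r$ that does not depend on the initial data. The reaching time is $O(1+\ln(1+r))$ (Theorems 2.2 and 2.3).
2. For the classical parameters and every regular target with $40\le v^*(t,x)\le115$, all solutions slide as soon as $\rho>\rho_*$ (Theorem 3.1). This is the main result. For $v^*=40$ the exact threshold is about $738$, while $A>20000$.
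3. For $v^*=0$ and $g_K=36$, the number $\rho^\sharp$ lies between $3540$ and $3720$, and it is optimal if the gating rates may be modulated in time. A depolarizing prepulse lowers the required gain to $810$ on every fibre. If $\delta/L^2$ is large, the gain $100$ suffices for all $0<g_K\le36$, and $100$ cannot be replaced by $70$ (Section 4).

We do not treat the borderline case $\rho=\rho_*$, and we do not determine the exact threshold for $v^*=0$ with the unmodulated rates (1.3).

The comparison with a function of time alone comes from [6]. Our use of boxes follows the invariant and contracting rectangles of [7], [15] and the small-gain arguments of [2], [9]. Diagonal contraction metrics were applied to the HH model in [5], the persistence of contraction under diffusion is studied in [1], and the reduction of short fibres to an ODE is the method of [8]. The new step in Theorem 3.1 is that the inequality $\rho>\rho_*$ itself confines every solution to a region where the classical equations contract without any linear feedback.

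Section 2 deals with general kinetics and Section 3 with the classical system. Section 4 concerns the resting potential, and Section 5 returns to the numerical examples of [6].

**Notation.** We set $H=L^2(0,L)$, $V=H^1(0,L)$ and $W=\{y\in H^2(0,L):y_x(0)=y_x(L)=0\}$. A box is a product of compact intervals. The letter $c$ denotes constants independent of the initial data.

## 2 The general system

Let $\mathcal K=\prod_{j=1}^d[0,M_j]$ and $\rho>0$. We consider
$$Cv_t-\delta v_{xx}+I(v,w)+\rho\zeta=0,\qquad \zeta\in\mathrm{sign}(v-v^*), \tag{2.1}$$
$$\partial_tw_j=\lambda_j(v)\,(\sigma_j(v)-w_j),\qquad j=1,\dots,d, \tag{2.2}$$
$$v_x(t,0)=v_x(t,L)=0,\qquad v(0)=v_0,\quad w(0)=w_0, \tag{2.3}$$
under the following hypotheses:

(i) $I(v,w)=f_1(w)v-f_2(w)$, where $f_1,f_2$ are Lipschitz on $\mathcal K$ and $f_1\ge g>0$;

(ii) $\lambda_j:\mathbb R\to(0,\infty)$ and $\sigma_j:\mathbb R\to[0,M_j]$ are locally Lipschitz;

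(iii) $v^*,v^*_t,v^*_{xx}\in L^\infty(Q)$ and $v^*(t)\in W$ for a.e. $t$;

(iv) $v_0\in L^\infty(0,L)$, and $w_0$ is measurable with values in $\mathcal K$.

This covers the setting of [6] whenever $A<\infty$, since a target given on $[0,T]$ can be continued by its value at $T$. We put $p=v-v^*$ and $D=Cv_t^*-\delta v^*_{xx}$. Then (2.1) becomes
$$Cp_t-\delta p_{xx}+f_1(w)p+D+I(v^*,w)+\rho\zeta=0. \tag{2.4}$$

**Definition 2.1.** A solution is a pair $(v,w)$ that satisfies (2.1)–(2.3) a.e. and has the following properties for all $0<t_0<T$. The function $v$ is bounded on $(0,T)\times(0,L)$ and belongs to $C([0,T];H)\cap W^{1,2}(t_0,T;H)\cap L^2(t_0,T;W)$. The function $w$ belongs to $W^{1,\infty}(0,T;H^d)$ and takes values in $\mathcal K$.

**Theorem 2.1.** *Under* (i)–(iv) *there is a unique solution, and it is bounded in $Q$. For uniformly bounded data it depends continuously on the data in $H^{1+d}$, uniformly on bounded time intervals. Moreover,*
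$$\|v(t)\|_V\le c\Big(1+\sup_{t-1\le t'\le t}\|v(t')\|_\infty\Big),\qquad t\ge1. \tag{2.5}$$

**Proof.** We use the following standard result [4, Theorem 3.6 and Proposition 3.12]. Let $\Phi$ be convex and lower semicontinuous on a Hilbert space, with dense domain. Let $F(t,y)$ be measurable in $t$ and uniformly Lipschitz in $y$, with $F(\cdot,0)$ bounded. Then $y'+\partial\Phi(y)\ni F(t,y)$ has a unique solution for each initial datum. It depends continuously on that datum, and $\sqrt t\,y'$ is square integrable on bounded intervals.

Take $R>\|v_0\|_\infty+(\rho+\max|f_2|)/g$. In $I$, $\lambda_j$ and $\sigma_j$, replace $v$ by its projection on $[-R,R]$, and on the right of (2.2) and in $I$ replace $w$ by its projection on $\mathcal K$. The cited result applies to $(p,w)$, with $C\Phi=\frac\delta2\|p_x\|_H^2+\rho\|p\|_{L^1}$.

The gates stay in $\mathcal K$ by (ii). On $\{v>R\}$ we have $Cv_t-\delta v_{xx}\le0$, so testing with $(v-R)^+$ gives $v\le R$. Similarly $v\ge-R$. Hence the projections are inactive. Conversely, on a bounded time interval any two solutions solve a common truncated problem, which proves uniqueness. Finally, (2.5) is the smoothing estimate for the Neumann heat equation with a bounded source. $\square$

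For $a\le b$ put $B[a,b]=\prod_j\sigma_j([a,b])$. If $a\le v\le b$ during $[t_0,t]$, integration of (2.2) gives
$$w_j(t)=\vartheta\, w_j(t_0)+(1-\vartheta)\bar\sigma_j,\qquad \bar\sigma_j\in\sigma_j([a,b]),\quad 0<\vartheta\le e^{-(t-t_0)\min_{[a,b]}\lambda_j}. \tag{2.6}$$

**Lemma 2.1.** *Let $y$ have the regularity of $v$, and let $s\in\mathbb R$, $\eta>0$. Suppose that on a time interval starting at $t_0$,*
$$Cy_t-\delta y_{xx}+g(y-s)\le-\eta\quad\text{a.e. on }\{y>s\}. \tag{2.7}$$
*If $y(t_0)\le s+r_0$ with $r_0\ge0$, then $y\le s+r_0$ on that interval, and $y\le s$ once $t-t_0\ge\frac Cg\ln(1+gr_0/\eta)$.*

**Proof.** The function $q=\big((r_0+\eta/g)e^{-g(t-t_0)/C}-\eta/g\big)^+$ satisfies $Cq'+gq\ge-\eta$. Hence $z=y-s-q$ satisfies $Cz_t-\delta z_{xx}+gz\le0$ on $\{z>0\}$. Testing with $z^+$ gives $z\le0$. $\square$

Let $v_-=\inf v^*$, $v_+=\sup v^*$, $r_\pm=\|p(0)^\pm\|_\infty$ and $r=\max\{r_-,r_+\}$. For a box $B\subset\mathcal K$ set
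$$A_B=\operatorname*{ess\,sup}_Q\ \max_{w\in B}|D+I(v^*,w)|.$$

**Theorem 2.2.** *Let $B\subset\mathcal K$ be a box containing the values of $w_0$ and $B[v_--r_-,v_++r_+]$; the choice $B=\mathcal K$ is always allowed. If $\rho>A_B$, then*
$$v(t)=v^*(t)\quad\text{for all }\ t\ge\frac Cg\ln\Big(1+\frac{g\,r}{\rho-A_B}\Big).$$

For $C=1$ we have $A_{\mathcal K}\le A-f_{1M}r$, so this contains the sliding result of [6].

**Proof.** Choose a box $B'$ that is a neighbourhood of $B$ in $\mathcal K$ and satisfies $A_{B'}<\rho$. Suppose $w\in B$ up to a time $t_0\ge0$. Since $w_t$ is bounded, $w\in B'$ up to $t_0+\varepsilon$, with $\varepsilon>0$ independent of $t_0$. By (2.4), Lemma 2.1 applies there to $\pm p$ with $s=0$, and gives $-r_-\le p\le r_+$. By (2.6), $w\in B$ up to $t_0+\varepsilon$.

Thus $w\in B$ for all times. We conclude by applying Lemma 2.1 to $\pm p$ with $s=0$ and $\eta=\rho-A_B$. $\square$

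We now consider all initial data at once. We say that a property holds **eventually** if there is $T_0$, independent of the initial data, such that it holds for every solution and all
$$t\ge T_0+\frac Cg\ln(1+r).$$
By (2.4), the functions $\pm p$ satisfy (2.7) with $s=(A_{\mathcal K}+1)/g$ and $\eta=1$. So $|p|\le s$ eventually. Applying Lemma 2.1 once more, we get:

**(E)** *Let $y$ be one of $\pm p$, $\pm v$. If (2.7) holds eventually for some fixed $s$ and $\eta$, then $y\le s$ eventually.*

Let $w^*$ solve (2.2) with $v^*$ in place of $v$, starting from any fixed point of $\mathcal K$. The clamp current and its asymptotic amplitude are
$$J=D+I(v^*,w^*),\qquad \rho_*=\lim_{t\to\infty}\|J\|_{L^\infty((t,\infty)\times(0,L))}. \tag{2.8}$$
The number $\rho_*$ does not depend on $w^*(0)$, because the influence of that datum decays exponentially. For a constant target, $\rho_*=|I_\infty(v^*)|$, where $I_\infty(v)=I(v,\sigma(v))$.

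For $s_-,s_+\ge0$ define
$$F_\pm(s_-,s_+)=\operatorname*{ess\,sup}_Q\ \max\big\{\mp\big(D+I(v^*\pm s_\pm,w)\big):\ w\in B[v_--s_-,v_++s_+]\big\},$$
$$\rho^\sharp=\sup_{s_-,s_+\ge0}\max\Big\{F_+(0,s_+),\ F_-(s_-,0),\ \min\{F_+(s_-,s_+),F_-(s_-,s_+)\}\Big\}. \tag{2.9}$$
Since $I$ increases with $v$, we have $\rho^\sharp\le A_{\mathcal K}$.

**Theorem 2.3.** *Assume* (i)–(iv).

(a) *If $\rho<\rho_*$, no solution satisfies $v=v^*$ for all large $t$.*

(b) *If $\rho>\rho_*$ and, for every $\varepsilon>0$, $|p|\le\varepsilon$ eventually, then $v=v^*$ eventually.*

(c) *If $\rho>\rho^\sharp$, then $v=v^*$ eventually.*

**Proof.** (a) If $p=0$ for large $t$, then $w-w^*\to0$ uniformly, and (2.4) gives $|D+I(v^*,w)|\le\rho$. Hence $\rho_*\le\rho$.

(b) Eventually $\partial_t(w_j-w_j^*)=-\lambda_j(v)(w_j-w_j^*)+O(|p|)$. Thus $|w-w^*|$ is eventually smaller than any given positive number. So $|D+I(v^*,w)|\le\rho-\eta$ eventually, for some $\eta>0$. Apply (E) to $\pm p$ with $s=0$.

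(c) Let $s_\pm$ be the infimum of all $s\ge0$ such that $\pm p\le s$ eventually. By (2.6), for every $\varepsilon>0$ the gates are eventually within $\varepsilon$ of $B[v_--s_-,v_++s_+]$. We claim that
$$F_\pm(s_-,s_+)<\rho\quad\Longrightarrow\quad \pm p\le0\ \text{ eventually}. \tag{2.10}$$
Take the upper sign and put $s=(s_+-\varepsilon)^+$. On $\{p>s\}$ we have $\zeta=1$ and $I(v,w)\ge I(v^*+s,w)+g(p-s)$. Hence, eventually,
$$Cp_t-\delta p_{xx}+g(p-s)\le-\rho+F_+(s_-,s_+)+c\varepsilon\quad\text{on }\{p>s\}.$$
For small $\varepsilon$, (E) gives $p\le s$ eventually. By the definition of $s_+$, this forces $s_+=s=0$. The lower sign is symmetric.

By (2.9), at least one of $F_\pm(s_-,s_+)$ is smaller than $\rho$, say $F_+$. Then $p\le0$ eventually and $s_+=0$. Now $F_-(s_-,0)<\rho$ by (2.9), so also $p\ge0$ eventually. $\square$

**Remark 2.1.** Theorems 2.1 and 2.3(c) keep their proofs if each $\lambda_j$ is multiplied by a measurable factor $\theta_j(t)$ lying between two positive constants. The logarithmic growth of the reaching time cannot be avoided: for a constant target and constant data, $C|v_t|\le c(1+|v|)$.

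## 3 The classical system

We now take (1.2)–(1.3) with $g_K=36$. Thus $\mathcal K=[0,1]^3$, $g=0.3$, $\lambda_j=\alpha_j+\beta_j$ and $\sigma_j=\alpha_j/\lambda_j$. We write $\sigma=(n_\infty,m_\infty,h_\infty)$. The first two components increase and the third decreases.

**Theorem 3.1.** *Let $C,\delta,L>0$ be arbitrary, and let $v^*$ satisfy* (iii) *and $40\le v^*\le115$. If $\rho>\rho_*$, there is $T_0$ such that, for all initial data satisfying* (iv),
$$v(t)=v^*(t)\quad\text{for all }\ t\ge T_0+\frac{C}{0.3}\ln\big(1+\|v_0-v^*(0)\|_\infty\big).$$
*If $\rho<\rho_*$, no solution coincides with $v^*$ for all large $t$.*

The proof uses the functions
$$k(v)=36\,n_\infty(v)^4,\qquad \mu(v)=m_\infty(v)^3(115-v),\qquad \ell(v)=0.3(v-10.613).$$
All decimal values below come from evaluating the formulas (1.3), or their derivatives, at the stated points. Tabulated values are accurate to one unit in the last digit.

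| $v$ | 0 | 10 | 12 | 14 | 16 | 40 | 55 | 68 | 78 | 86 | 115 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $k$ | 0.367 | 1.840 | 2.366 | 2.977 | 3.671 | 15.220 | 21.456 | 25.332 | 27.540 | 28.938 | 32.201 |
| $120h_\infty$ | 71.534 | 31.516 | 25.573 | 20.574 | 16.463 | 1.535 | | | | | |

We also use $k(40)>15.22$ and $h_\infty(40)<0.0128$, together with
$$\mu(30)\approx20.966,\quad \mu(40)\approx40.85,\quad \mu(50)\approx50.01,\quad \mu(55)\approx50.42,\quad \mu(60)\approx48.96 .$$

**Lemma 3.1.** (a) *The functions $\alpha_n,\alpha_m$ are convex and log-concave, with $0<\alpha_n'<0.01$ and $0<\alpha_m'<0.1$.*

(b) *The function $\mu$ increases on $(-\infty,50]$, and $\mu<52$.*

(c) *$k(v)\le0.35v+2.21$ on $[40,115]$.*

(d) *$120\,\mu h_\infty<91$ on $[0,115]$.*

**Proof.** (a) The function $\phi(y)=\frac y2+\frac y2\coth\frac y2$ is convex, with asymptotic slopes $0$ and $1$. Its reciprocal $\int_0^1e^{-ys}ds$ is log-convex.

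(b) By (a), $1/m_\infty=1+\beta_m/\alpha_m$ is log-convex, so $\mu$ is log-concave on $(-\infty,115)$. Since $\mu(60)<\mu(50)<\mu(55)$, its maximum lies in $[50,60]$. Extending the two chords of $\ln\mu$ that end at $55$ gives $\mu\le\mu(55)^2/\mu(60)<52$.

(c) We have $k'=144\,n_\infty^4(1-n_\infty)(\alpha_n'/\alpha_n+1/80)$. Since $n_\infty(40)>4/5$, both $n_\infty^4(1-n_\infty)$ and the last factor decrease for $v\ge40$. Hence $k$ lies below its tangent at $55$, where $0.3499<k'<0.35$.

(d) For $v\ge40$ use $120\cdot52\cdot0.0128<80$. On $[0,20]$ the product increases, because $(\ln\mu)'\ge(\ln\mu)'(20)>0.19$ and $(\ln h_\infty)'\ge-0.15$. On $[20,40]$, with $s=(\ln\mu)'(30)\approx0.10167$,
$$120\,\mu h_\infty\le120\,\mu(30)e^{s(v-30)}\cdot0.07\,\big(e^{-v/20}+e^{3-3v/20}\big).$$
The right side is convex, and its endpoint values are approximately $87.2$ and $90.1$. $\square$

**Proof of Theorem 3.1.** The second assertion is Theorem 2.3(a). Let $\rho>\rho_*$.

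*Step 1. A lower bound for the gain.* Put $\bar v=\limsup_{t\to\infty}\max_xv^*\in[40,115]$. We claim that
$$\rho_*\ge\min_{w\in B[40,\bar v]}I(\bar v,w).$$
Indeed, $Cv_t^*-\delta v_{xx}^*=J-I(v^*,w^*)$, and $w^*$ approaches $B[40,\bar v]$ by (2.6). If the claim failed, $y=v^*$ would satisfy (2.7) for large $t$ with some $s<\bar v$. Lemma 2.1 would then contradict the definition of $\bar v$.

The minimum is at least $k(40)(\bar v+12)-120h_\infty(40)\mu(\bar v)+\ell(\bar v)$. By Lemma 3.1(b),
$$\rho>15.52\,\bar v+99>719. \tag{3.1}$$

*Step 2. Confinement.* Since $I(115,w)>0>I(-12,w)$, property (E) gives $-12\le v\le115$ eventually. Define
$$a=\sup\{s\le40:\ v\ge s\text{ eventually}\},\qquad b=\inf\{s\ge\bar v:\ v\le s\text{ eventually}\}.$$
The gates are eventually arbitrarily close to $B[a,b]$. If $a<40$, then $\zeta=-1$ wherever $v<a+\varepsilon$, for small $\varepsilon$. If $b>\bar v$, then eventually $\zeta=1$ wherever $v>b-\varepsilon$.

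We repeat the argument for (2.10) with $y=\mp v$. It shows that $\rho\le\max_{B[a,b]}I(a,\cdot)$ in the first case and $\rho\le\max_{B[a,b]}(-I(b,\cdot))$ in the second. Consequently,
$$a=40\quad\text{or}\quad\rho\le k(b)(a+12)+\ell(a), \tag{3.2}$$
$$b=\bar v\quad\text{or}\quad\rho\le120h_\infty(a)\mu(b)-k(a)(b+12)-\ell(b). \tag{3.3}$$

Suppose that $b>\bar v$. By (3.1) and $\mu(b)\le115-b$,
$$a\ge\min\Big\{40,\frac{722.18-12k(b)}{k(b)+0.3}\Big\},\qquad b\le\frac{115\cdot120h_\infty(a)-12k(a)-715.8}{120h_\infty(a)+k(a)+0.3}.$$
By monotonicity in (3.2) and (3.3), we may insert an upper bound for $b$ in the first inequality and a lower bound for $a$ in the second. The table gives, in turn,
$$b\le115\ \Rightarrow\ a\ge10\ \Rightarrow\ b\le86\ \Rightarrow\ a\ge12\ \Rightarrow\ b\le78\ \Rightarrow\ a\ge14\ \Rightarrow\ b\le68\ \Rightarrow\ a\ge16 .$$
Now (3.3), with $\mu<52$ and $b>40$, gives $\rho\le16.47\cdot52-3.67\cdot52<666$. This contradicts (3.1). Hence $b=\bar v$.

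If $a\le31$, then (3.2) and Lemma 3.1(c) yield $\rho\le43(0.35\bar v+2.21)+6.12$. This again contradicts (3.1). Thus $a>31$, and by (2.6), eventually,
$$31\le v\le115,\quad 0.738\le n\le0.973,\quad 0.806\le n^*\le0.973,\quad m^*\ge0.816,\quad h^*\le0.0128. \tag{3.4}$$

*Step 3. An energy inequality.* Let $z_j=w_j-w_j^*$. Denote by $[f]$ the difference quotient of $f$ between $v$ and $v^*$, understood as the derivative when they coincide. Then
$$I(v,w)-I(v^*,w^*)=f_1(w^*)p+\sum_jG_jz_j,\qquad \partial_tz_j=-\lambda_j(v)z_j+E_jp,$$
where $E_j=(1-w_j^*)[\alpha_j]-w_j^*[\beta_j]$ and
$$\begin{aligned}
G_n&=36(v+12)(n+n^*)(n^2+n^{*2}),\\
G_m&=-120(115-v)h^*(m^2+mm^*+m^{*2}),\\
G_h&=-120(115-v)m^3.
\end{aligned}$$
Choose $c_n=2.2\cdot10^6$, $c_m=8000$, $c_h=1.1\cdot10^7$, and put $\mathcal E=\frac12\int_0^L(Cp^2+\sum_jc_jz_j^2)\,dx$. Since $\rho>\rho_*$, for large $t$ we have $(\rho\zeta+J)p=\rho|p|+Jp\ge0$. Therefore, eventually,
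$$\mathcal E'\le-\int_0^L\Big(f_1(w^*)p^2+\sum_j\big((G_j-c_jE_j)pz_j+c_j\lambda_j(v)z_j^2\big)\Big)dx. \tag{3.5}$$
Set $R_j=(G_j-c_jE_j)^2/(4c_j\lambda_j(v))$. We shall prove that (3.4) implies
$$f_1(w^*)-R_n-R_m-R_h\ge0.2. \tag{3.6}$$

*Step 4. Proof of (3.6).* All rates except $\beta_h$ are convex, so their difference quotients increase in each argument. Using the quotients between $31$ and $40$, Lemma 3.1(a), the value $\beta_n'(115)$ and $\beta_h'\le0.025$, we obtain
$$0.00849\le[\alpha_n]\le0.01,\qquad 0.00037\le-[\beta_n]\le0.00101,$$
$$0\le[\alpha_m]\le0.1,\quad 0\le-[\beta_m]\le0.03125,\quad 0\le-[\alpha_h]\le0.0006,\quad 0\le[\beta_h]\le0.025.$$
The functions $\lambda_n,\lambda_m$ increase for $v\ge31$, since they are convex and have positive derivative at $31$.

For the gate $m$,
$$|G_m-c_mE_m|\le129.03(1+m^*+m^{*2})+800(1-m^*)+250m^*\le672 .$$
Here the middle expression is convex, so it is enough to check $m^*=0.816$ and $m^*=1$. Hence $R_m\le14.12/\lambda_m(v)$.

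For the gate $h$, both $G_h$ and $c_hE_h$ lie in $[-10120,0]$. Hence $R_h\le2.33/\beta_h(v)$. Since $\lambda_m(31)>2.044$, $\beta_h(31)>0.524$, $\lambda_m(60)>3.75$ and $\beta_h(60)>0.952$, we get
$$R_m+R_h\le11.36\ \text{ for }v\le60,\qquad R_m+R_h\le6.22\ \text{ for }v\ge60. \tag{3.7}$$

For the gate $n$, write $n^*=0.806+\xi$ with $0\le\xi\le0.167$. Then
$$f_1(w^*)\ge0.3+36n^{*4}\ge15.49+75.39\,\xi+140\,\xi^2,\qquad 4279-17864\,\xi\le c_nE_n\le6059 .$$
Moreover,
$$2854\le G_n\le36(v+12)(2.84+5.06\,\xi),$$
where the upper bound is obtained by taking $n=0.973$ and using convexity in $\xi$.

If $G_n\le c_nE_n$, then $\lambda_n(31)>0.324$ gives $R_n\le3.61$. If $G_n>c_nE_n$, we use $\lambda_n(v)\ge0.01(v-10)+\beta_n(115)\ge0.01(v-7.1)$ to obtain
$$\sqrt{R_n}\le\frac{36(v+12)(2.84+5.06\,\xi)-(4279-17864\,\xi)}{\sqrt{88000\,(v-7.1)}} .$$
The right side increases for $v\ge31$, because $(v+12)/\sqrt{v-7.1}$ does and $4279-17864\xi>0$. It is at most $1.43+14.36\xi$ at $v=60$, and at most $2.83+13.31\xi$ at $v=115$. Squaring and combining the two cases gives
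$$f_1(w^*)-R_n\ge11.88\ \text{ for }v\le60,\qquad f_1(w^*)-R_n\ge7.48-37.2\,\xi^2\ge6.44\ \text{ for }v\ge60 .$$
Together with (3.7), this proves (3.6).

*Step 5. Conclusion.* The coefficients in (3.5) are bounded, and the $\lambda_j$ are bounded away from zero. By (3.6), the quadratic form in (3.5) is therefore uniformly positive definite. Thus $\mathcal E'\le-\gamma\mathcal E$ eventually, for some $\gamma>0$, and $\mathcal E\le c$ eventually by (3.4).

Hence $\|p\|_H$ is eventually smaller than any given positive number. The same holds for $\|p\|_\infty$, by (2.5) and the inequality $\|p\|_\infty^2\le c\|p\|_H\|p\|_V$. Theorem 2.3(b) finishes the proof. $\square$

## 4 The resting potential

We first evaluate the general bound at rest and show that it is optimal in the class of Remark 2.1.

**Proposition 4.1.** *Let $v^*=0$ and $g_K=36$. Then $3540<\rho^\sharp<3720$. For every $\rho<\rho^\sharp$ there are factors $\theta_j(t)$ as in Remark 2.1 for which some solution has $v>0$ for all times.*

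**Proof.** We have $F_-\le36\cdot12$, and $F_+(0,b)<0$ for $b\ge115$. For $0\le b\le115$,
$$F_+(0,b)=120h_\infty(0)\mu(b)-k(0)(b+12)-\ell(b).$$
This exceeds $3540$ at $b=50$. By Lemma 3.1(b), it is always below $3720$, and below $3000$ for $b\le40$. So $\rho^\sharp=F_+(0,b)$ for some $b\in(40,115)$, and for this $b$,
$$I(0,\sigma(b))\ge12k(40)-13800h_\infty(40)+\ell(0)>0.$$
Given $\rho<\rho^\sharp$, choose $a\in(0,b)$ so small that $w^\uparrow=(n_\infty(a),m_\infty(b),h_\infty(a))$ satisfies $I(b,w^\uparrow)+\rho<0$. We start from a spatially constant state with $v=b$ and run four phases.

1. Take all $\theta_j=\varepsilon^{-2}$ for a time $\varepsilon$. Afterwards $(v,w)=(b,\sigma(b))+O(\varepsilon)$.
2. Take all $\theta_j=\varepsilon$ until $v=a$. Since $Cv'\le-\rho-I(0,w)$, this takes a bounded time, and $w$ moves by $O(\varepsilon)$.
3. Take $\theta_n=\theta_h=\varepsilon^{-2}$ and $\theta_m=\varepsilon$ for a time $\varepsilon$. Afterwards $(v,w)=(a,w^\uparrow)+O(\varepsilon)$.
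4. Take all $\theta_j=\varepsilon$ until $v=b$. Since $Cv'\ge-\rho-I(b,w)$, this also takes a bounded time.

The estimates are uniform in the gates at the start of the cycle. For a fixed small $\varepsilon$, the cycle can therefore be repeated forever with $v>0$. $\square$

With the actual rates (1.3), smaller gains are possible. One way is to pass through the range of Theorem 3.1.

**Proposition 4.2.** *Let $g_K=36$, $\rho\ge810$ and $R>0$. There is a piecewise linear target $v^*(t)$, vanishing for large $t$, such that all solutions with $\|v_0\|_\infty\le R$ have $v=0$ from a common finite time on.*

**Proof.** On $[0,40]$ we have $-95<I_\infty\le52k(40)+\ell(40)<801$, by Lemma 3.1(d). First take the target $40$. By Theorem 3.1 and (2.6), for each $\varepsilon>0$ there is a time $T_1$ at which all these solutions satisfy $v=40$ and $|w-\sigma(40)|\le\varepsilon$.

Continue with $v^*=(40-\varepsilon(t-T_1))^+$. The gates driven by $v^*$ stay within $c\varepsilon$ of $\sigma(v^*)$, so $|D+I(v^*,w)|\le\rho$ if $\varepsilon$ is small. Hence $v=v^*$ solves (2.4) for $t\ge T_1$, and it is the solution by uniqueness. $\square$

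On short fibres no prepulse is needed, and the potassium conductance may be lowered arbitrarily.

**Theorem 4.1.** *There is an absolute constant $\kappa$ with the following property. Let $v^*=0$, $0<g_K\le36$ and $\rho\ge100$. If $\delta\ge\kappa L^2$, or if the initial data are constant in $x$, then $v=0$ from some finite time on. This conclusion fails, on every fibre, when $\rho\le70$ and $g_K\le0.03$.*

The proof rests on the fact that sodium activation is fast. A dot denotes differentiation along the gate equations at the potential $v$, with the first argument of $I$ held fixed.

**Lemma 4.1.** *Let $-12\le v\le115$ and $u=\max\{v,0\}$. Put $\bar h=1$ if $v\le0$, and $\bar h=h_\infty(v)$ otherwise. If $w\in\mathcal K$, $h\le\bar h$ and $I(u,w)\le-100$, then $\dot I(u,w)>0$.*

**Proof.** Put $N=g_Kn^4(u+12)$ and $P=120m^3h(115-u)$. Then $P\ge N+100+\ell(u)>N+96$. Furthermore,
$$\dot N\ge-4\beta_nN,\qquad \dot P=P\Big(\frac{3\alpha_m}m+\frac{\alpha_h}h-3\lambda_m-\lambda_h\Big).$$
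With $v$ and $m^3h$ fixed, the bracket is convex in $m$. So it suffices to bound $\dot P$ in the two extreme cases $m=1$ and $h=\bar h$.

If $m=1$, then $\dot P=-(3\beta_m+\lambda_h)(P-P_1)$, where
$$P_1=\frac{120(115-u)\alpha_h}{3\beta_m+\lambda_h}\le0.7(115-u)e^{v/180}\le80.5 .$$
If $h=\bar h$, put $y=m_\infty(v)/m$. Since $\alpha_h/\bar h\le\lambda_h$ and $3(1-y)\ge1-y^3$,
$$\dot P\le-3\lambda_m(1-y)P\le-\lambda_m(P-P_2),\qquad P_2=120m_\infty(v)^3\bar h\,(115-u).$$
Here $P_2<91$, by Lemma 3.1(d) if $v>0$ and by $m_\infty(0)<0.053$ otherwise.

Both $\lambda_m$ and $3\beta_m+\lambda_h$ exceed $4\beta_n$. Indeed, $\beta_m>4\beta_n$ for $v\le30$, while $\alpha_m,\beta_h\ge\frac12>4\beta_n$ for $v\ge30$. Since $P-P_i>N$, we get $-\dot P>4\beta_nN$, and so $\dot I=\dot N-\dot P>0$. $\square$

**Proof of Theorem 4.1.** By (E), we may assume $-12\le v\le115$.

*Step 1. Constant data.* By uniqueness the solution is independent of $x$. Put $\Gamma(t)=I(0,w(t))+\rho$. Where $v>0$ we have $Cv'\le-\Gamma$, so $v^+$ cannot increase while $\Gamma\ge0$. By Lemma 4.1, $\Gamma'>0$ whenever $v\le0$ and $\Gamma=0$. Hence the set $\{v\le0,\ \Gamma\ge0\}$ is forward invariant.

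If $v$ reaches zero from above, then $\Gamma\ge0$ at that instant, since otherwise $v'>0$ just before. So either $v\le0$ for all large $t$, or $v>0$ for all large $t$.

Assume the latter, and let $a=\liminf v\ge0$. By compactness, suitable time translates converge locally uniformly to a classical solution $(\tilde v,\tilde w)$ on $\mathbb R$ of the gate equations and
$$C\tilde v'=-I(\tilde v,\tilde w)-\rho,\qquad \tilde v\ge\tilde v(0)=a .$$
At time zero, $I(a,\tilde w)=-\rho$, and $\tilde h\le h_\infty(a)$ by (2.6). Lemma 4.1 gives $\tilde v''(0)<0$, which is impossible at a minimum.

Thus $v\le0$ for large $t$, and then $n\le0.32$ for large $t$ by (2.6). From then on $I(0,w)<5$, so $Cv'\ge95$ as long as $v<0$. Hence $v$ reaches zero and stays there.

*Step 2. Short fibres.* For a function $y$ of $x$, let $\hat y(x,x')=y(x)-y(x')$, and use the norm of $L^2((0,L)^2)$. Subtract the equations at $x$ and $x'$, and test with $\hat v$ and $\hat w$. We have $\hat\zeta\hat v\ge0$ and $f_1>0$. Poincaré's inequality then gives
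$$\frac12\frac d{dt}\big(C\|\hat v\|^2+\|\hat w\|^2\big)\le-\frac{\pi^2\delta}{L^2}\|\hat v\|^2+2\Lambda\|\hat v\|\|\hat w\|-\lambda\|\hat w\|^2 .$$
Here $\lambda$ is the minimum of the $\lambda_j$ on $[-12,115]$, and $\Lambda$ is a Lipschitz bound for the nonlinearities on $[-12,115]\times\mathcal K$, uniform in $g_K\le36$. Take $\kappa=\Lambda^2/\lambda$. If $\delta\ge\kappa L^2$, the right side is negative definite, so $\hat v,\hat w\to0$.

Consequently, along some $t_i\to\infty$, the state $(v,w)(t_i)$ converges in $H\times H^3$ to a constant state. By Theorem 2.1 and (2.5), $v(t_i+\cdot)$ converges uniformly on every $[0,T]\times[0,L]$ to a potential of the kind treated in Step 1. So $\|v\|_\infty$ is arbitrarily small on arbitrarily long time intervals.

By (2.6), there is a time at which $(v,w)$ is uniformly as close as we wish to $(0,\sigma(0))$. Since $|I_\infty(0)|<5$, Theorem 2.2 applies from that time with a small box around $\sigma(0)$.

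*Step 3. Small gains.* Evaluation at $v=30$ gives
$$I_\infty(30)<11.9\,g_K-70.39. \tag{4.1}$$
If $\rho\le70$ and $g_K\le0.03$, then $I_\infty+\rho$ changes sign in $(30,115)$. Its zero is a constant stationary solution with $v>0$. $\square$

## 5 Numerical examples

The controlled simulations in [6] use $C=0.91$, $g_K\le36$, $\rho\ge20$ and $w_0=(0.45,0.03,0.397)$. The target is either $0$ or $0.6+0.5\sin(4t/\pi)$. The initial potential is $4.82$ or, with the zero target, $0.6+0.5\sin(4\pi x)$. None of these cases satisfies the hypothesis of [6, Theorem 3.1].

In all of them $[v_--r_-,v_++r_+]\subset[0,5.4]$, and the box
$$B=[0.31,0.45]\times[0.03,0.1]\times[0.39,0.6]$$
contains $w_0$ and $B[0,5.4]$. On this box $-11.5\le I(v^*,w)\le16.5$, and $|D|\le0.58$. Hence $A_B<17.1$, and Theorem 2.2 proves finite-time sliding for all these data.

The gain $20$ does not work for all data, however. For the reduced conductance $g_K=3.8229$ used in [6], inequality (4.1) gives $I_\infty(30)<-24$. With $v^*=0$ and $\rho=20$ the closed loop therefore has a depolarized equilibrium. By Theorem 4.1, the gain $100$ brings every solution to rest on a sufficiently short fibre.

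## References

[1] Z. Aminzare, E. D. Sontag, Logarithmic Lipschitz norms and diffusion-induced instability, *Nonlinear Anal.* 83 (2013), 31–49.

[2] D. Angeli, E. D. Sontag, Monotone control systems, *IEEE Trans. Automat. Control* 48 (2003), 1684–1698.

[3] V. Barbu, P. Colli, G. Gilardi, G. Marinoschi, E. Rocca, Sliding mode control for a nonlinear phase-field system, *SIAM J. Control Optim.* 55 (2017), 2108–2133.

[4] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[5] T. B. Burghi, M. Schoukens, R. Sepulchre, Feedback identification of conductance-based models, *Automatica* 123 (2021), 109297.

[6] C. Cavaterra, D. Enăchescu, G. Marinoschi, Sliding mode control of the Hodgkin–Huxley mathematical model, arXiv:1901.04789 (2019).

[7] K. N. Chueh, C. C. Conley, J. A. Smoller, Positively invariant regions for systems of nonlinear diffusion equations, *Indiana Univ. Math. J.* 26 (1977), 373–392.

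[8] E. Conway, D. Hoff, J. Smoller, Large time behavior of solutions of systems of nonlinear reaction-diffusion equations, *SIAM J. Appl. Math.* 35 (1978), 1–16.

[9] G. A. Enciso, H. L. Smith, E. D. Sontag, Nonmonotone systems decomposable into monotone systems with negative feedback, *J. Differential Equations* 224 (2006), 205–227.

[10] J. Evans, N. Shenk, Solutions to axon equations, *Biophys. J.* 10 (1970), 1090–1101.

[11] K. Fenza, M. Labbadi, M. Ouzahra, On finite- and fixed-time stabilization of abstract nonlinear systems with well-posedness guarantees, arXiv:2509.14376 (2025).

[12] A. L. Hodgkin, A. F. Huxley, A quantitative description of membrane current and its application to conduction and excitation in nerve, *J. Physiol.* 117 (1952), 500–544.

[13] G. Marinoschi, Minimal time sliding mode control for evolution equations in Hilbert spaces, *ESAIM Control Optim. Calc. Var.* 26 (2020), 46.

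[14] M. Mascagni, An initial-boundary value problem of physiological significance for equations of nerve conduction, *Comm. Pure Appl. Math.* 42 (1989), 213–227.

[15] J. Rauch, J. Smoller, Qualitative theory of the FitzHugh–Nagumo equations, *Adv. Math.* 27 (1978), 12–44.
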